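# Short Proofs of Henig Approximate Proper Efficiency Conditions for Differences of Vector Mappings

Claude

*Autonomous unpublished manuscript*

This work concerns the characterization by ε-subgradients, due to Gutiérrez, Huerga, Jiménez and Novo, of the Henig approximate proper efficient points of a difference $f-g$ of vector mappings, where $g$ has approximate strong subgradients. First, the unconstrained theorem is proved in a few lines, by reading subgradients as affine minorants. Then, under the original convexity, continuity and regularity assumptions, the two associated Moreau-Rockafellar type theorems are obtained from one separation argument. The two characterizations for convex constraints follow, also under their original assumptions. The only external theorem used is the separation theorem for convex sets.

*Keywords:* Vector optimization, Henig proper efficiency, difference of vector mappings, ε-subdifferential, affine minorant, convex separation

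*2020 Mathematics Subject Classification:* 90C29, 90C26, 90C46, 90C48

## 1. Introduction

Global minimizers of a difference of convex functions can be recognized by comparing the ε-subdifferentials of the two functions at a single point. This criterion is due to Hiriart-Urruty [7] (see also [8]), and El Maghri [4] extended it to the approximate weak efficiency of vector mappings.

Gutiérrez, Huerga, Jiménez and Novo [6] established the corresponding result for Henig approximate proper efficiency, with the error measured by a set. Their main theorem [6, Theorem 5.2] deals with unconstrained problems, and it has two constrained forms [6, Theorems 5.5 and 5.6]. In this work we give simpler proofs of all three, with no additional assumption.

The proof of sufficiency in [6, Theorem 5.2] moves an approximate subgradient from one point to another by a transportation formula. It then substitutes the new error into the subdifferential inclusion and removes an auxiliary error by an identity between sets. The same scheme is followed by El Maghri and Sellak [5, Theorem 2], who take it from [4]. Here both implications come from one observation: an open set that is stable under addition of the ordering cone contains $g(x)$ exactly when it contains the value at $x$ of an affine minorant of $g$. The minorant that we use also underlies the transportation formula, but no error has to be transported or removed. For scalar functions, arguing through affine minorants is classical. It is the idea of Toland-Singer duality [10, 11], and it is explicit in Dolgopolik [2, Proposition 1].

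The saving is larger in the constrained case. In [6], that case rests on a generalized convexity criterion, two scalarization theorems, the scalar sum rule for ε-subdifferentials, two vector sum rules and a lemma of El Maghri [3] on indicator mappings. We cite none of these results in our proofs. Instead, we separate the origin from one convex set in the product of the decision and objective spaces. The two components of the separating functional give, at the same time, the scalarizing functional and the splitting of the subgradient. This adapts the classical geometric proof of the Moreau-Rockafellar theorem (see [9], and [1] for a version based on algebraic interiors).

In Section 2, the definitions are recalled and written in terms of affine mappings. In Section 3, the main theorem is proved and its hypothesis is discussed. Finally, in Section 4, we prove a sum rule that contains [6, Theorems 4.16 and 4.17], and we deduce the constrained characterizations.

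## 2. Preliminaries

Throughout, $X$ and $Y$ are real Hausdorff locally convex spaces, $X^*$ and $Y^*$ are their duals, and $\mathcal L(X,Y)$ is the space of continuous linear mappings. Cones contain the origin, and a cone is *proper* if it differs from $\{0\}$ and $Y$. A set is *solid* if its interior is nonempty. The space $Y$ is ordered by a proper closed convex pointed cone $D$.

For a cone $K\subset Y$, the set $K^+$ consists of the elements of $Y^*$ that are nonnegative on $K$. The set $D^{s+}$ consists of those that are positive on $D\setminus\{0\}$.

We use the separation theorem in the following form (see, for instance, [1, Theorem 2.4]): *if a convex subset of a real vector space has nonempty algebraic interior and does not contain $0$, then some nonzero linear functional is nonnegative on it.* Two elementary facts are also needed.

**(F1)** A linear functional that is bounded above or below on a nonempty open set is continuous.

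**(F2)** If $V$ is open and a nonzero linear functional is nonnegative on $V\setminus\{0\}$, then $0\notin V$.

For $\emptyset\ne C\subset Y\setminus\{0\}$, put $C(\varepsilon):=\varepsilon C$ if $\varepsilon>0$, and $C(0):=\bigcup_{\alpha>0}\alpha C$. We write $C\in\overline{\mathcal H}$ if the closure of $C(0)$ does not meet $-D\setminus\{0\}$. The family $\mathcal G(C)$ consists of the proper solid convex cones $K$ such that
$$D\setminus\{0\}\subset\operatorname{int}K,\qquad C\cap(-\operatorname{int}K)=\emptyset.$$

Given $\varepsilon\ge0$ and any proper solid convex cone $K$ with $C\cap(-\operatorname{int}K)=\emptyset$, we always denote
$$U:=C(\varepsilon)+\operatorname{int}K.$$
Then
$$U\text{ is open},\qquad U+K\subset U,\qquad (C+\operatorname{int}K)(\varepsilon)=U. \tag{1}$$
Indeed, $\operatorname{int}K+K\subset\operatorname{int}K$, $0\notin C+\operatorname{int}K$, and $\alpha\operatorname{int}K=\operatorname{int}K$ for $\alpha>0$. If $C$ is convex, so are $C(\varepsilon)$ and $U$.

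As $0\notin\operatorname{int}K$, the set $K^+\setminus\{0\}$ is nonempty, and its elements are positive on $\operatorname{int}K$. Hence
$$K\in\mathcal G(C)\ \Longrightarrow\ D\subset K\ \text{ and }\ K^+\setminus\{0\}\subset D^{s+}. \tag{2}$$

Let $\overline Y:=Y\cup\{+\infty_Y\}$, where $+\infty_Y$ is a greatest element that absorbs sums. For $h:X\to\overline Y$, let $\operatorname{dom}h:=\{x\in X:h(x)\in Y\}$. The next concepts are those of [6, Definitions 3.1, 4.11 and 4.13].

**Definition 2.1.** Let $S\subset X$, $\varepsilon\ge0$ and $C\in\overline{\mathcal H}$. The set $\operatorname{He}(h,S,C,\varepsilon)$ of *Henig $(C,\varepsilon)$-proper efficient points* consists of the points $x_0\in S\cap\operatorname{dom}h$ such that, for some $K\in\mathcal G(C)$,
$$h(x_0)-h(x)\notin(C+\operatorname{int}K)(\varepsilon),\quad\forall\,x\in S\cap\operatorname{dom}h.$$

**Definition 2.2.** Let $x_0\in\operatorname{dom}h$. For a convex cone $P\subset Y$ and $q\in P$, the *strong subdifferential* is
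$$\hat\partial^P_qh(x_0):=\{T\in\mathcal L(X,Y):(h-T)(x)-(h-T)(x_0)+q\in P,\ \forall\,x\in\operatorname{dom}h\}.$$
For a proper solid convex cone $K$ and $\emptyset\neq F\subset Y$, the *weak subdifferential* is
$$\partial^K_Fh(x_0):=\{T\in\mathcal L(X,Y):(h-T)(x_0)-(h-T)(x)\notin F+\operatorname{int}K,\ \forall\,x\in\operatorname{dom}h\}.$$

In [6] these sets carry a second subscript, equal to $1$. The set denoted there by $\hat\partial^D_{q,\delta}h(x_0)$ is our $\hat\partial^D_{\delta q}h(x_0)$.

**Remark 2.3.** All the statements below are invariant when each mapping $h$ is replaced by $h(x_0+\cdot)-h(x_0)$, and $S$ by $S-x_0$. Thus, in the proofs we may assume that $x_0=0$ and that the given mappings vanish at $0$. Definition 2.2 then reads
$$T\in\hat\partial^P_qh(0)\iff Tx-q\in h(x)-P,\quad\forall\,x\in\operatorname{dom}h, \tag{3}$$
$$T\in\partial^K_{C(\varepsilon)+q}h(0)\iff Tx-q\notin h(x)+U,\quad\forall\,x\in\operatorname{dom}h. \tag{4}$$
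So both subdifferentials describe the position of the affine mapping $T-q$.

## 3. Unconstrained problems with difference of vector mappings

Consider $f:X\to\overline Y$ and $g:X\to Y$. We say that $g$ *satisfies* (H) *on* a set $M\subset X$ if, for some $\bar q\in D\setminus\{0\}$,
$$\hat\partial^D_{\delta\bar q}\,g(x)\ne\emptyset,\quad\forall\,x\in M,\ \forall\,\delta>0. \tag{H}$$
Let $\mathcal A(g)$ be the set of *affine minorants* of $g$, i.e., of continuous affine mappings $a:X\to Y$ such that $g(x)-a(x)\in D$ for all $x\in X$.

The following result is [6, Theorem 5.2].

**Theorem 3.1.** *Assume that $g$ satisfies* (H) *on $\operatorname{dom}f$. For $\varepsilon\ge0$ and $C\in\overline{\mathcal H}$, a point $x_0\in\operatorname{dom}f$ belongs to $\operatorname{He}(f-g,X,C,\varepsilon)$ if and only if some $K\in\mathcal G(C)$ satisfies*
$$\hat\partial^D_qg(x_0)\subset\partial^K_{C(\varepsilon)+q}f(x_0),\quad\forall\,q\in D. \tag{5}$$

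**Proof.** Assume that $x_0=0$ and $f(0)=g(0)=0$, and fix $K\in\mathcal G(C)$. By (1), the condition of Definition 2.1 for $f-g$ is
$$g(x)\notin f(x)+U,\quad\forall\,x\in\operatorname{dom}f.$$
Every $a\in\mathcal A(g)$ has the form $T-q$ with $q=-a(0)\in D$. So, by (3) and (4), condition (5) is
$$a(x)\notin f(x)+U,\quad\forall\,x\in\operatorname{dom}f,\ \forall\,a\in\mathcal A(g).$$
These two conditions are equivalent. If $f(x)+U$ contains some $a(x)$, then it contains $g(x)$, because $U+D\subset U$. Conversely, if the open set $f(x)+U$ contains $g(x)$, then it contains $g(x)-\delta\bar q$ for some $\delta>0$. This vector is the value at $x$ of the affine minorant $g(x)-\delta\bar q+T(\cdot-x)$, where $T\in\hat\partial^D_{\delta\bar q}\,g(x)$. ∎

**Remark 3.2.** (a) The same cone $K$ serves on both sides of the equivalence. As in [6], the necessity of (5) does not depend on (H). The case $C=D\setminus\{0\}$, $\varepsilon=1$ is the characterization of exact Henig proper efficiency in [6, Corollary 5.3].

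(b) Assumption (H) was used only through its consequence
$$g(x)\in\operatorname{cl}\{a(x):a\in\mathcal A(g)\}. \tag{6}$$
Hence the theorem holds whenever (6) is satisfied at every $x\in\operatorname{dom}f$.

The next result is not needed later. It shows that (6) cannot be dropped at any point other than $x_0$ if the theorem is to hold for all $f$. Its assumption $D^{s+}\neq\emptyset$ holds whenever some $\mathcal G(C)$ is nonempty, by (2).

**Proposition 3.3.** *Suppose that $D^{s+}\ne\emptyset$ and that* (6) *fails at a point $x_1\ne x_0$. Let $C=D\setminus\{0\}$ and $\varepsilon=1$. Then there exist $K\in\mathcal G(C)$ and $f$ with $\operatorname{dom}f=\{x_0,x_1\}$ such that* (5) *holds and $x_0\notin\operatorname{He}(f-g,X,C,1)$.*

**Proof.** Assume that $x_0=0$ and $g(0)=0$. The set $M:=\{a(x_1):a\in\mathcal A(g)\}$ is convex, and $M-D\subset M\subset g(x_1)-D$. We claim that there exist $\mu\in D^{s+}$ and $d\in D\setminus\{0\}$ such that
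$$\mu(y)\le\mu(g(x_1)-d),\quad\forall\,y\in M.$$
This is trivial if $M=\emptyset$. Otherwise, strict separation of $g(x_1)$ from $\operatorname{cl}M$ gives $\nu\in Y^*$ with $\sup\nu(M)<\nu(g(x_1))$, and $\nu\in D^+$ since $M-D\subset M$. It suffices to take $\mu\in\nu+D^{s+}$ and a small positive multiple $d$ of any element of $D\setminus\{0\}$.

Put $K:=\{y:\mu(y)\ge0\}\in\mathcal G(C)$, $f(0):=0$ and $f(x_1):=g(x_1)-d$. Then $\mu\circ a\le\mu\circ f$ on $\{0,x_1\}$ for all $a\in\mathcal A(g)$, whereas $\mu>0$ on $U$. So (5) holds. However, $g(x_1)-f(x_1)=d/2+d/2\in C+\operatorname{int}K'$ for every $K'\in\mathcal G(C)$, and therefore $0\notin\operatorname{He}(f-g,X,C,1)$. ∎

## 4. Moreau-Rockafellar type theorems and constrained problems

We first recall the assumptions of [6]. Given a convex cone $N$, a mapping $h:X\to\overline Y$ is *$N$-convex* if $\operatorname{dom}h$ is convex and
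$$\lambda h(x)+(1-\lambda)h(z)\in h(\lambda x+(1-\lambda)z)+N,\quad\forall\,x,z\in\operatorname{dom}h,\ \forall\,\lambda\in(0,1).$$
Compositions $\mu\circ h$ take the value $+\infty$ outside $\operatorname{dom}h$. The mapping $h$ is *star $K$-continuous* (resp., *strict star $D$-continuous*) at $\bar x\in\operatorname{dom}h$ if $\mu\circ h$ is continuous at $\bar x$ for every $\mu\in K^+\setminus\{0\}$ (resp., $\mu\in D^{s+}$). Continuity of one such composition makes $\operatorname{dom}h$ a neighborhood of $\bar x$.

We call $h$ *$(P,\mu)$-regular* at $x_0\in\operatorname{dom}h$ if, whenever $\ell\in X^*$ and $\beta\ge0$ satisfy
$$\ell(z-x_0)-\beta\le\mu(h(z)-h(x_0)),\quad\forall\,z\in\operatorname{dom}h,$$
there exist $p\in P$ and $B\in\hat\partial^P_ph(x_0)$ with $\mu(p)=\beta$ and $\mu\circ B=\ell$. This abbreviates what we need from El Maghri's regularity conditions (see [3] and [6, Definition 4.12]). When they are assumed for all errors, as in [6], their definitions say in particular the following:

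- w-regularity with respect to $K$ gives $(K,\mu)$-regularity for all $\mu\in K^+\setminus\{0\}$;
- p-regularity with respect to $D$ gives $(D,\mu)$-regularity for all $\mu\in D^{s+}$.

The following lemma is the separation step. Its proof starts with a known property of convex graphs (compare [9, Theorem 6.8] and [1, Lemma 4.1]).

**Lemma 4.1.** *Let $A\subset X\times Y$ be convex, with $(0,0)\notin A$. Suppose that the projection of $A$ on $X$ is a neighborhood of $0$ and that $A_0:=\{y:(0,y)\in A\}$ is open. Then there exist a linear functional $\ell$ on $X$ and $\mu\in Y^*\setminus\{0\}$ such that $\ell(v)+\mu(y)\ge0$ for all $(v,y)\in A$.*

**Proof.** Fix $y_0\in A_0$. Given $(v,w)\in X\times Y$, choose $r>0$ and $y'\in Y$ with $(rv,y')\in A$. For small $t>0$, the vector $y_t:=(y_0+trw-ty')/(1-t)$ lies in $A_0$, and so
$$(0,y_0)+tr(v,w)=t(rv,y')+(1-t)(0,y_t)\in A.$$
Thus $(0,y_0)$ is in the algebraic interior of $A$, and some nonzero linear functional $(\ell,\mu)$ is nonnegative on $A$. If $\mu=0$, then $\ell\ge0$ on a neighborhood of $0$, so $\ell=0$, which is impossible. Finally, $\mu\ge0$ on $A_0$, so $\mu$ is continuous by (F1). ∎

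**Theorem 4.2.** *Let $K$ be a proper solid convex cone, and let $N$ and $P$ be convex cones with $N+\operatorname{int}K=\operatorname{int}K$ and $P\subset K$. Let $\emptyset\ne C\subset Y\setminus\{0\}$ be convex and disjoint from $-\operatorname{int}K$. Consider $N$-convex mappings $f_1,f_2:X\to\overline Y$ and a point $x_0\in\operatorname{dom}f_1\cap\operatorname{dom}f_2$ such that*

(Q) *$f_1$ or $f_2$ is star $K$-continuous at some $\bar x\in\operatorname{dom}f_1\cap\operatorname{dom}f_2$;*

(R) *$f_2$ is $(P,\mu)$-regular at $x_0$ for all $\mu\in K^+\setminus\{0\}$.*

*Then, for all $\varepsilon\ge0$ and $q\in\operatorname{int}K\cup\{0\}$,*
$$\partial^K_{C(\varepsilon)+q}(f_1+f_2)(x_0)=\bigcup_{p\in P}\left(\partial^K_{C(\varepsilon)+q-p}f_1(x_0)+\hat\partial^P_pf_2(x_0)\right). \tag{7}$$

**Proof.** Assume that $x_0=0$ and $f_1(0)=f_2(0)=0$.

*Inclusion "$\subset$".* Let $T$ belong to the left-hand side. Put $h:=f_1-T+q$ and
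$$A:=\{(x-z,\ h(x)+f_2(z)+u):x\in\operatorname{dom}f_1,\ z\in\operatorname{dom}f_2,\ u\in U\}.$$
By (4), $(0,0)\notin A$. The set $A$ is convex, because $h$ and $f_2$ are $N$-convex, $U$ is convex and $U+N=U$. Its section $A_0$ is a union of translates of $U$, and so it is open. Its projection $\operatorname{dom}f_1-\operatorname{dom}f_2$ is a neighborhood of $0$, by (Q). Lemma 4.1 gives $\ell$ and $\mu\in Y^*\setminus\{0\}$ such that
$$\ell(z)-\mu(f_2(z))\le\ell(x)+\mu(h(x)+u) \tag{8}$$
for all $x\in\operatorname{dom}f_1$, $z\in\operatorname{dom}f_2$ and $u\in U$.

In particular, $\mu$ is bounded below on $U\supset U+K$, and so $\mu\in K^+$. By (Q), one of $\mu\circ h$ and $\mu\circ f_2$ is bounded near $\bar x$. Letting only the corresponding variable move in (8), we see that $\ell$ is bounded on one side near $\bar x$. Hence $\ell\in X^*$, by (F1).

Let $\beta$ be the supremum of the left-hand side of (8). It is finite, and $z=0$ shows that $\beta\ge0$. By (R), there exist $p\in P$ and $B\in\hat\partial^P_pf_2(0)$ with $\mu(p)=\beta$ and $\mu\circ B=\ell$. Then (8) yields
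$$\mu\big(f_1(x)-(T-B)x+q-p+u\big)\ge0,\quad\forall\,x\in\operatorname{dom}f_1,\ \forall\,u\in U. \tag{9}$$
The arguments of $\mu$ in (9) form an open set, so none of them is zero, by (F2). By (4), this means that $T-B\in\partial^K_{C(\varepsilon)+q-p}f_1(0)$.

*Inclusion "$\supset$".* Let $p\in P$, $B\in\hat\partial^P_pf_2(0)$ and $T-B\in\partial^K_{C(\varepsilon)+q-p}f_1(0)$. If $Tx-q\in f_1(x)+f_2(x)+U$ for some $x\in\operatorname{dom}f_1\cap\operatorname{dom}f_2$, then (1) and (3) give
$$(T-B)x-(q-p)\in f_1(x)+\big(f_2(x)-Bx+p\big)+U\subset f_1(x)+U,$$
contrary to (4). So $T$ belongs to the left-hand side of (7). ∎

**Remark 4.3.** The sum rules of [6] are written with the sets $C_p:=(U+q-p)\setminus\{0\}$. They have $\partial^K_{C_p}f_1(x_0)$ in place of $\partial^K_{C(\varepsilon)+q-p}f_1(x_0)$, and they retain only those $p\in P$ for which some $\mu\in\Lambda$ is nonnegative on $C_p$. The data are:

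- $P=K$ and $\Lambda=K^+\setminus\{0\}$ in [6, Theorem 4.16];
- $K\in\mathcal G(C)$, $P=N=D$ and $\Lambda=D^{s+}$ in [6, Theorem 4.17].

In both cases $K^+\setminus\{0\}\subset\Lambda$, by (2). Continuity and regularity are assumed there for all $\mu\in\Lambda$, so (Q) and (R) hold.

The resulting union equals the one in (7). Indeed, for a retained $p$, (F2) gives $C_p=U+q-p$. Hence $C_p+\operatorname{int}K=C(\varepsilon)+q-p+\operatorname{int}K$, and the two weak subdifferentials coincide. Moreover, the vector $p$ constructed in the proof is retained, by (9) with $x=0$. Therefore Theorem 4.2 contains both results.

Now consider a feasible set $S\subset X$ and put $S_0:=S\cap\operatorname{dom}f$. Let $I_S$ be the mapping equal to $0$ on $S$ and to $+\infty_Y$ elsewhere. For $x_0\in S$ and $p\in P$, Definition 2.2 gives
$$\hat\partial^P_pI_S(x_0)=W^P_{S,p}(x_0):=\{B\in\mathcal L(X,Y):B(S-x_0)\subset p-P\}.$$

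**Theorem 4.4.** *Assume that $S$ and $C\in\overline{\mathcal H}$ are convex, that $f$ is $D$-convex and strict star $D$-continuous at some point of $S_0$, and that $g$ satisfies* (H) *on $S_0$. For $\varepsilon\ge0$ and $x_0\in S_0$, the following statements are equivalent.*

(a) $x_0\in\operatorname{He}(f-g,S,C,\varepsilon)$.

(b) *Some $K\in\mathcal G(C)$ satisfies*
$$\hat\partial^D_qg(x_0)\subset\bigcup_{p\in K}\left(\partial^K_{C(\varepsilon)+q-p}f(x_0)+W^K_{S,p}(x_0)\right),\quad\forall\,q\in D.$$

(c) *Some $K\in\mathcal G(C)$ satisfies*
$$\hat\partial^D_qg(x_0)\subset\bigcup_{p\in D}\left(\partial^K_{C(\varepsilon)+q-p}f(x_0)+W^D_{S,p}(x_0)\right),\quad\forall\,q\in D.$$

**Proof.** The domain of $f+I_S$ is $S_0$. By Theorem 3.1, statement (a) holds if and only if some $K\in\mathcal G(C)$ satisfies (5) with $f+I_S$ in place of $f$. So it suffices to apply Theorem 4.2, for each $K\in\mathcal G(C)$, with $f_1=f$, $f_2=I_S$, $N=D$, and $P=K$ or $P=D$.

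Condition (Q) follows from (2). To check (R), let $\mu\in K^+\setminus\{0\}$, and let $\ell\in X^*$ and $\beta\geq0$ satisfy $\ell(z-x_0)\le\beta$ for all $z\in S$. By (2), there exists $e\in D$ with $\mu(e)=1$. Put $p:=\beta e\in D$ and $B:=\ell(\cdot)e$. Then $\mu(p)=\beta$, $\mu\circ B=\ell$ and
$$p-B(z-x_0)=\big(\beta-\ell(z-x_0)\big)e\in D\subset P,\quad\forall\,z\in S.$$
Thus (R) holds. ∎

**Remark 4.5.** (a) With the unions rewritten as in Remark 4.3, the equivalence (a) ⇔ (c) is [6, Theorem 5.6]. The equivalence (a) ⇔ (b) contains [6, Theorem 5.5], since the star $D$-continuity assumed there implies strict star $D$-continuity.

(b) The regularity of indicator mappings is due to El Maghri [3, Lemma 5.3], and the passage from $\ell$ to $\ell(\cdot)e$ is a standard device of vector optimization. The proof shows that only elements of $W^P_{S,p}(x_0)$ of rank at most one are needed in Theorem 4.4.
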